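\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{\textbf{Stealth trading with dynamic legal risk:\\ a direct proof of the corrected equilibrium characterization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
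\maketitle

\begin{abstract}
Qiao and Xia (2026) characterize equilibria of a Kyle--Back model in which the insider may be prosecuted while trading. We give a direct proof of their main theorem, under their assumptions, after correcting the statement where it fails. For a finite population, the first-order conditions follow from one exact identity for the gain from a deviation, and no backward equation is differentiated. These conditions are equations away from the kinks of the hazard rate and the penalty, and inequalities at the kinks. For a limiting equilibrium of positive value, one application of Fatou's lemma reduces the problem to single paths. This yields the stealth index, in which the criminal exponent must be replaced by one if criminal penalties are asymptotically bounded. The limiting strategy is deterministic and unique when the population obscures detection and criminal penalties are superlinear. In the remaining cases it may be random, but almost all of its paths are deterministic equilibrium strategies. Examples show that the corrections are needed.

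\medskip\noindent
\textsc{JEL classifications:} C73; G14; G18

\noindent
\textsc{Keywords:} Insider trading; stealth index; legal risk; weak formulation; first-order conditions
\end{abstract}

\section{Introduction}

In the model of Kyle (1985), set in continuous time by Back (1992), an informed trader is restrained only by his price impact. Legal penalties add a second restraint, studied in one period by Carr\'e, Collin-Dufresne, and Gabriel (2022) and in continuous time by \c{C}etin (2025). Ma, Xia, and Zhang (2025) let the number $N$ of noise traders grow in a one-period model. They found that the insider trades at a scale $N^\gamma$ and called $\gamma$ the \textsl{stealth index}.

Qiao and Xia (2026), cited below as QX, combine stealth trading with prosecution at a random time, using the weak formulation of Qiao and Zhang (2025). Their main result, Theorem 3.4, has two statements. The first gives necessary conditions for a finite-$N$ equilibrium in terms of three backward stochastic differential equations (BSDEs). The second identifies $\gamma$ and asserts that limiting equilibria are deterministic. For the first, QX differentiate the insider's BSDE with respect to his strategy and solve the resulting variational BSDE. For the second, they establish two uniform integrability lemmas and compute the limiting objective of a general random strategy in five subcases. We know of no other proof.

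Two observations simplify the argument. First, the gain from a deviation can be written \textsl{exactly} in terms of the equilibrium BSDE. If the deviation is confined to a set on which the relevant processes are bounded, dominated convergence gives the first-order condition. No variational BSDE or BSDE estimate is needed. Second, the limiting objective of a random strategy never has to be computed. Fatou's lemma bounds it by an average over paths, and each path is compared with deterministic strategies. Neither argument needs a growth condition on the hazard rate.

The printed theorem is not correct in every case, so we prove a corrected one. Its first-order equation becomes an inequality at kinks. Its index formula needs a criminal penalty that actually grows, and an equilibrium that does better than abstaining. Its determinism holds literally when $\beta>0$ and the criminal penalty is superlinear, and path by path otherwise. Remark \ref{r:compare} lists all the changes. Literal determinism requires a uniqueness argument, which the proof in QX does not contain; we supply it in Lemma \ref{l:unique}.

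The tools are classical. The exact identity belongs to the martingale approach to control of Davis and Varaiya (1973), and it underlies the comparison theorem of El Karoui, Peng, and Quenez (1997). In reinforcement learning it is the performance-difference lemma of Kakade and Langford (2002); see Zhao, Tang, and Yao (2023) and Sethi, \v{S}i\v{s}ka, and Zhang (2024) for continuous time. Maximum principles in the weak formulation appear in Cvitani\'c and Zhang (2013) and Carmona, Tangpi, and Zhang (2025). From QX we borrow the adjoint processes, the idea of reducing to a deterministic problem, a second-moment bound (their Lemma B.1), and a change of variable (their Appendix C). None of their results is assumed.

Section \ref{S:2} recalls the model and Section \ref{S:3} states the theorem. Section \ref{S:4} gives the counterexamples, and Section \ref{S:5} concludes. Proofs are in Appendices \ref{A}, \ref{B}, and \ref{C}; those of the counterexamples play no part in the proof of the theorem.

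\section{Problem formulation}\label{S:2}

Let $B$ be a Brownian motion on $[0,T]$ with augmented filtration $(\mathscr F_t)$. The asset value $V$ is independent of $B$ and has finite variance, law $\nu$, and support $\cV$. The order flow is $Q=\sqrt N\int_0^\cdot\sigma_s\dd B_s$, where $\sigma\ge\underline\sigma>0$ is deterministic. Pricing rules $P$ and trading strategies $\theta$ are functionals of $Q$, that is, progressive processes. A strategy acts on the law of $Q$ through the stochastic exponential
\[
 X^\theta=\mathcal E\Big(\int_0^\cdot a_s\theta_s\dd B_s\Big),\qquad a_t=\frac1{\sqrt N\sigma_t}.
\]
By Girsanov's theorem, $Q$ has drift $\theta$ under $X_T^\theta\,\dd\PP$. This is the usual Kyle--Back model with the order-flow equation solved in law.

\subsection{Dynamic legal risk}

The regulator is described by a hazard function $\lambda$, a criminal penalty rate $\varpi_0$, and an aggregation function $W$, all nonnegative, and by constants $\beta\ge0$, $c\ge0$, and $1\le p<\infty$. Given $v$, $P$, and $\theta$, put $D=v-P$ and
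\begin{gather*}
 \lambda_t=\lambda(t,N^{-\beta}\theta_t),\qquad \Lambda_t=\int_0^t\lambda_s\dd s,\qquad \Gamma_t=X_t^\theta e^{-\Lambda_t},\\
 A_t=\int_0^t\varpi_0(\theta_s)^p\dd s,\qquad G_t=\int_0^t\theta_sD_s\dd s,\qquad \Pi_t=W\big(A_t^{1/p},cG_t^+\big).
\end{gather*}
Thus $e^{-\Lambda}$ is the survival probability, $G$ the profit, and $\Pi$ the penalty.

\subsection{Profit maximization and equilibrium}

The objective used in Definitions 2.5 and 2.10 of QX is
\begin{equation}\label{J}
 J_N(P;\theta,v)=\E\int_0^T\Gamma_tf_t\,\dd t,\qquad f=\theta D-\lambda\Pi .
\end{equation}
As is implicit there, we consider it only where it has a meaning. That is, $X^\theta$ is a martingale; the quantities $\Lambda_T$, $\int_0^T|\theta D|\dd t$, and $A_t$ for $t<T$ are a.s.\ finite; and at a finite-$N$ equilibrium \eqref{J} converges absolutely.

\begin{definition}\label{d:eq}
A jointly measurable family $(\theta^v)_{v\in\cV}$ is admissible for $P$ if, for all $v$,
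\begin{equation}\label{adm}
 \E e^{\frac12\int_0^T(\theta^v_t)^2\dd t}<\infty,\qquad \E\int_0^T\Pi_t^2\dd t<\infty,
\end{equation}
and $\int_\cV\E\int_0^TX_t^{\theta^v}P_t^2\,\dd t\,\nu(\dd v)<\infty$. It forms an equilibrium with $P$ if each $\theta^v$ maximizes $J_N(P;\cdot,v)$ among admissible strategies, and $P_t$ is the conditional mean of $V$ given $Q_{[0,t]}$ when the insider uses $\theta^V$.
\end{definition}

All three BSDEs of QX come from one operator. For a strategy $\theta$ and a progressive $g$, let
\[
 \cY[g]_t=\Gamma_t^{-1}\,\E\Big[\int_t^T\Gamma_sg_s\dd s\,\Big|\,\mathscr F_t\Big],
\]
in a progressive version. This is defined for $g\ge0$, and otherwise wherever $\cY[|g|]_t<\infty$.

\begin{proposition}\label{p:basic}
(i) The conditional mean in Definition \ref{d:eq} is
\begin{equation}\label{price}
 P_t=\frac{\int_\cV vX_t^{\theta^v}\nu(\dd v)}{\int_\cV X_t^{\theta^v}\nu(\dd v)}.
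\end{equation}
(ii) If $\E\int_0^T\Gamma|g|\dd t<\infty$, there is a process $Z$ such that $Y=\cY[g]$ solves
\begin{equation}\label{bsde}
 Y_t=\int_t^T\big(g_s-\lambda_sY_s+a_s\theta_sZ_s\big)\dd s-\int_t^TZ_s\dd B_s.
\end{equation}
(iii) We have $\cY[\lambda]\le1$. For progressive $g$ and $k$,
\begin{equation}\label{fub}
 \E\int_0^T\Gamma_sg_s\Big(\int_0^sk_t\dd t\Big)\dd s=\E\int_0^T\Gamma_tk_t\cY[g]_t\dd t
\end{equation}
if $g,k\ge0$, or if either side is finite for $|g|,|k|$.
\end{proposition}

\subsection{Limiting equilibrium}

Fix $\gamma\in[0,1/2)$ and $v\ne\E[V]$. In the limiting model the price is the constant $\E[V]$, so $D=v-\E[V]$ is a nonzero constant. Set
\[
 \tilde J_\gamma(\theta)=\lim_{N\to\infty}N^{-\gamma}J_N(\E[V];N^\gamma\theta,v).
\]
A \textsl{competitor} is a strategy $\theta$ that satisfies \eqref{adm} and for which this limit exists. We do not assume that it exists for every strategy.

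\begin{definition}\label{d:lim}
A $\gamma$-limiting equilibrium strategy at $v$ is a competitor that maximizes $\tilde J_\gamma$ among competitors and has positive value.
\end{definition}

\section{Equilibrium characterization}\label{S:3}

The following are Assumptions 3.1--3.3 of QX.

\begin{assumption}\label{a:1}
$W$ is $C^1$ on $\R_+^2$, with $|W_x|,|W_y|\le K$. The function $\varpi_0$ is continuous, nonincreasing on $\R_-$, and nondecreasing on $\R_+$.
\end{assumption}

\begin{assumption}\label{a:2}
On $[0,T]\times(\R\setminus\{0\})$, the function $\lambda(t,z)$ is continuous and is $C^1$ in $z$, with $z\,\partial_z\lambda>0$. The function $\varpi_0$ is $C^1$ on $\R\setminus\{0\}$.
\end{assumption}

\begin{assumption}\label{a:3}
There are $\eta,\alpha\ge1$, $\kappa>0$, and $b,C_1\ge0$ with the following properties. For each $t$, $\lambda(t,z)=\kappa|z|^\eta+o(|z|^\eta)$ near $z=0$, and in particular $\lambda(t,0)=0$. Moreover, $\varpi_0(z)=b|z|^\alpha+O(1)$ as $|z|\to\infty$, and $W(x,y)=C_1(x+y)+O(1)$ as $x,y\to\infty$.
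\end{assumption}

Fix a finite-$N$ equilibrium and a value $v$. Write $\theta=\theta^v$, and evaluate $W_x,W_y$ at $(A^{1/p},cG^+)$. For a progressive direction $h$, let
\[
 H_t=\int_0^tD_sh_s\dd s,\qquad \chi^h=\1_{\{G>0\}}+\1_{\{G=0,\,H>0\}},\qquad \hat g=\lambda W_xA^{1/p-1},
\]
with $0^0=1$ and $0\cdot\infty=0$. The adjoint processes of QX are
\[
 Y=\cY[f],\qquad \bar Y^h=\cY[\lambda W_y\chi^h],\qquad \hat Y=\cY[\hat g].
\]
Let $Z$ be the process that accompanies $Y$ in \eqref{bsde}. The marginal value of trading is
\begin{equation}\label{Phi}
 \Phi^h_t=(1-c\bar Y^h_t)D_t+a_tZ_t-N^{-\beta}\partial\lambda(t,N^{-\beta}\theta_t)(\Pi_t+Y_t)-\varpi_0(\theta_t)^{p-1}\partial\varpi_0(\theta_t)\hat Y_t .
\end{equation}
Here $\partial$ is the right derivative in $z$ if $h_t>0$ and the left derivative if $h_t<0$.

We say that $\Phi^h$ is \textsl{defined} at $(t,\omega)$ if its terms are, meaning that these derivatives exist in $\R$ and $\cY[|\hat g|]_t<\infty$. The derivatives always exist if $\theta_t\neq0$. The second condition always holds if $p=1$ or $A_t>0$, since $\cY[|\hat g|]_t\le KA_t^{1/p-1}$.

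Finally, let $\Phi^+$ and $\Phi^-$ be given by \eqref{Phi} with right and left derivatives, respectively, and with $\bar Y^h_t$ replaced by $\cY[\lambda W_y\1_{\{G\ge0\}}]_t$ if $\pm D_t>0$ and by $\cY[\lambda W_y\1_{\{G>0\}}]_t$ otherwise.

\begin{theorem}\label{main}
Let Assumptions \ref{a:1} and \ref{a:2} hold.

\smallskip\noindent
(i) In any finite-$N$ equilibrium, the price is \eqref{price}. For each $v$, the processes $Y$, $\bar Y^h$, and $\hat Y$ solve \eqref{bsde} with their respective $g$, the last from any time at which it is defined. Moreover,
\begin{equation}\label{VI}
 \E\int_0^T\Gamma_th_t\Phi^h_t\,\dd t\le0
\end{equation}
for every $h$ such that $\Phi^h$ is defined on $\{h\ne0\}$ and $\E\int_0^T\Gamma|h|(|D|+|\Phi^h|)\dd t<\infty$. Each of the inequalities
\begin{equation}\label{PW}
 \Phi^+_t\le0\le\Phi^-_t
\end{equation}
holds $\dd t\otimes\dd\PP$-a.e.\ where it is defined. In particular, for every $h$, $\Phi^h_t=0$ a.e.\ where it is defined and there is no kink, meaning that both derivatives in \eqref{Phi} are two-sided and $c\,\cY[\lambda|W_y|\1_{\{G=0\}}]_t=0$.

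\smallskip\noindent
(ii) Let Assumption \ref{a:3} hold as well. Put $\alpha_*=\alpha$ if $bC_1>0$, and $\alpha_*=1$ otherwise. If $\theta^\star$ is a $\gamma$-limiting equilibrium strategy at $v\ne\E[V]$, then
\begin{equation}\label{index}
 \gamma=\gamma_*:=\frac{\beta\eta}{\eta+\alpha_*-1}.
\end{equation}
If $\beta>0$ and $\alpha_*>1$, then $\theta^\star$ is deterministic and unique. Otherwise almost every path of $\theta^\star$, used as a deterministic strategy, is itself a $\gamma$-limiting equilibrium strategy.
\end{theorem}

In the smooth setting of Remark 3.5 in QX, where $\lambda$ and $\varpi_0$ are differentiable and $c=0$ or $W_y(\cdot,0)=0$, there are no kinks. Their hypothesis $2\beta\eta<\eta+\alpha-1$ is not needed.

\begin{remark}\label{r:compare}
Theorem \ref{main} departs from the printed Theorem 3.4 of QX as follows.
\begin{enumerate}
\item[(a)] Their equation (3.3) contains the term $a_tZ_t$ twice and omits the scaling by $N^{-\beta}$. These are misprints: their computation (B.2) has the term once and has the factor $N^{-\beta}$.
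\item[(b)] They assert $\Phi^h=0$ also at kinks. This is false (Proposition \ref{ex:1}).
\item[(c)] They write $\alpha$ for $\alpha_*$. The two agree if $bC_1>0$. Without this condition their formula can fail (Proposition \ref{ex:2}).
\item[(d)] They assert determinism in all cases. This is false (Proposition \ref{ex:2}).
\item[(e)] Their Definition 2.11 asks for a nonzero value and omits the zero strategy from the supremum. Their proof discards negative values, and Definition \ref{d:lim} does so explicitly. Otherwise \eqref{index} fails (Proposition \ref{ex:3}).
\end{enumerate}
\end{remark}

\section{Explicit scenarios and scope of the theorem}\label{S:4}

Throughout this section $T=p=1$ and $\sigma\equiv1$. The first scenario has an insider who abstains.

\begin{proposition}\label{ex:1}
Let $N=1$ and $\varpi_0(z)=|z|$. In each case below, $\theta\equiv0$ and $P\equiv\E[V]$ form an equilibrium with $\Phi^\pm_t\ne0$ for $t<1$:

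(i) $V=\pm1$ with equal probabilities, $\lambda=|z|$, and $W=2+x+y$;

(ii) $V$ is constant, $\lambda=1+z^2$, and $W=x+y$.
\end{proposition}

The second scenario is the linear one of Proposition 4.3 in QX. It has many deterministic optimizers, and the insider can randomize among them.

\begin{proposition}\label{ex:2}
Let $V=\pm1$ with equal probabilities, $\lambda=|z|$, $\varpi_0=b|z|$, $W=x+y$, and $0<\beta<1/2$. If $(b,c)$ is $(1,0)$ or $(0,1)$, there is a $\beta$-limiting equilibrium strategy that is not deterministic. If $b=0$, Assumption \ref{a:3} also holds with $\alpha=2$, and then $\beta\eta/(\eta+\alpha-1)=\beta/2\ne\beta$.
\end{proposition}

In the third scenario every nonzero strategy loses money, but one of them loses least.

\begin{proposition}\label{ex:3}
Let $c=0$, $W=x+y$, $\varpi_0=z^2$, $\lambda=z^2(1+z^2)^{-t/2}$, and $\gamma=2\beta\in(0,1/2)$. Then $\theta\equiv1$ maximizes $\tilde J_\gamma$ among nonzero competitors, with value $-1$, although $\gamma_*=2\beta/3$.
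\end{proposition}

\section{Conclusions}\label{S:5}

The corrected characterization rests on the identity \eqref{PD} and the inequality \eqref{fatou}. The first compares a strategy with a bounded deviation, and the second compares a strategy with its own paths. Like the original theorem, Theorem \ref{main} gives necessary conditions only and does not assert that an equilibrium exists.

\begin{appendices}

\section{Proofs in Section \ref{S:2}}\label{A}

\begin{proof}[Proof of Proposition \ref{p:basic}]
(i) The joint law of $(V,Q_{[0,t]})$ has density $X_t^{\theta^v}$ with respect to the product of $\nu$ and the $\PP$-law of $Q_{[0,t]}$. Thus \eqref{price} is Bayes' formula, as in Qiao and Zhang (2025). Both integrals are a.s.\ finite because $\E X_t^{\theta^v}=1$ and $\E|V|<\infty$.

(ii) Every martingale of the Brownian filtration is a constant plus a stochastic integral against $B$ (Revuz and Yor 1999, Theorem V.3.4). Hence the martingale $\Gamma Y+\int_0^\cdot\Gamma g\,\dd s$ equals $Y_0+\int_0^\cdot\zeta\dd B$ for some $\zeta$. Since $\dd\Gamma=\Gamma(a\theta\dd B-\lambda\dd t)$, It\^o's formula gives \eqref{bsde} with $Z=\zeta/\Gamma-a\theta Y$.

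(iii) The process $\Gamma+\int_0^\cdot\Gamma\lambda\,\dd s$ is a nonnegative local martingale, hence a supermartingale. This gives $\cY[\lambda]\le1$. For \eqref{fub}, exchange the two time integrals and condition on $\mathscr F_t$.
\end{proof}

\section{Proofs in Section \ref{S:3}}\label{B}

\begin{proof}[Proof of Theorem \ref{main} (i)]
The price formula and the BSDEs follow from Proposition \ref{p:basic}. For $\hat Y$ from a time $t_0$ on, apply it to $\hat g\1_{[t_0,T]}$ multiplied by the indicator of $\{\cY[|\hat g|]_{t_0}\le n\}$, and let $n\to\infty$.

Let $h$ be as in \eqref{VI}. Let $\e$ run through $1,\frac12,\frac13,\dots$, and mark with a superscript $\e$ the quantities belonging to $\theta+\e h$. The following processes are finite a.e.\ on $\{h\ne0\}$:
\begin{equation}\label{list}
 h,\ \ \theta,\ \ D,\ \ \Pi,\ \ Y,\ \ Z,\ \ \cY[|\hat g|],\ \ \sup_\e\frac{|\lambda^\e-\lambda|+|\varpi_0(\theta+\e h)-\varpi_0(\theta)|}{\e}.
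\end{equation}

\smallskip\noindent\underline{Step 1: The gain from a deviation.}
Suppose first that the processes \eqref{list} are bounded on $\{h\ne0\}$, and that $M=\int_0^\cdot ah(\dd B-a\theta\dd t)$ is bounded. Then, uniformly in $(t,\omega)$,
\begin{equation}\label{unif}
 \Pi^\e-\Pi=O(\e),\qquad \Gamma^\e/\Gamma=e^{\e M-\e^2\langle M\rangle/2-(\Lambda^\e-\Lambda)}=1+O(\e).
\end{equation}
The first bound holds because $(A^\e)^{1/p}-A^{1/p}=O(\e)$ by Minkowski's inequality and $W$ is Lipschitz. Also $(\theta+\e h)^2-\theta^2$ and $X^\e/X$ are bounded, so $\theta+\e h$ is admissible.

By \eqref{bsde} and the product rule,
\[
 \Gamma^\e Y+\int_0^\cdot\Gamma^\e\big(f+(\lambda^\e-\lambda)Y-\e ahZ\big)\dd t
\]
is a local martingale. It is a martingale, because it is dominated by a constant times the martingale $\E[\int_0^T\Gamma(1+|f|)\dd s\,|\,\mathscr F_t]$. Its initial value is $Y_0=J_N(P;\theta,v)$, and $Y_T=0$. Subtracting its terminal mean from $\E\int_0^T\Gamma^\e f^\e\dd t$ gives
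\begin{equation}\label{PD}
\begin{split}
 &J_N(P;\theta+\e h,v)-J_N(P;\theta,v)\\
 &\qquad=\E\int_0^T\Gamma^\e\big[\e h(D+aZ)-(\lambda^\e-\lambda)(\Pi^\e+Y)-\lambda(\Pi^\e-\Pi)\big]\dd t .
\end{split}
\end{equation}

\smallskip\noindent\underline{Step 2: The limit.}
The left side of \eqref{PD} is nonpositive. After division by $\e$, the integrand on the right is bounded by a constant times $\Gamma(1+\lambda)$, which is integrable. The chain rule gives, for a.e.\ $(s,\omega)$,
\[
 \lambda_s\frac{\Pi^\e_s-\Pi_s}{\e}\longrightarrow\hat g_s\int_0^s\varpi_0(\theta)^{p-1}\partial\varpi_0(\theta)\,h\,\dd t+c\lambda_sW_y\chi^h_sH_s .
\]
Only the case $p>1$, $A_s=0$ needs comment. If $\lambda_sW_x=0$ there, the increment of $A^{1/p}$ is $O(\e)$ and contributes nothing. If not, then $|\hat g_s|=\infty$. But \eqref{fub} is finite for $|\hat g|$ and $|h|$, so at a.e.\ such point $h$ vanishes a.e.\ on $[0,s]$ and both sides are zero.

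Dominated convergence and \eqref{fub} now give \eqref{VI}.

\smallskip\noindent\underline{Step 3: General directions and the pointwise form.}
Put $\Psi^h=\Phi^h+cD\bar Y^h$, which depends on $h$ only through the sign of $h_t$. By \eqref{fub}, the left side of \eqref{VI} equals
\begin{equation}\label{Dh}
 \E\int_0^T\Gamma\Big[h\Psi^h-c\lambda W_y\big(\1_{\{G>0\}}H+\1_{\{G=0\}}H^+\big)\Big]\dd t .
\end{equation}
For a general $h$, restrict it to the set where the processes \eqref{list} are bounded by $n$. Then cut it off when the corresponding $|M|$ first reaches $m$. Steps 1 and 2 apply to this direction. Letting $m\to\infty$ and then $n\to\infty$ in \eqref{Dh}, by dominated convergence, proves \eqref{VI}.

Suppose that $\pm\Phi^\pm>0$ on a set of positive measure. Choose a progressive subset $F$ of positive measure on which $D$ and $\Phi^\pm$ are bounded, and on which $\pm D$ is either always positive or always nonpositive. For $h=\pm\1_F$ we have $H\ge0$ in the first case and $H\le0$ in the second. So \eqref{Dh} equals $\E\int_0^T\1_F\Gamma(\pm\Phi^\pm)\dd t>0$, a contradiction. This proves \eqref{PW}. Where there is no kink, $\Phi^h=\Phi^+=\Phi^-$, and so all three vanish.
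\end{proof}

The next lemma is used only for literal determinism in statement (ii). The variable $x=\int|u|^q$ and the multiplier $\mu$ are those with which QX treat $\eta=1$ and $\eta=q$ in their Appendix C. Here they give a pointwise inequality that covers every $\eta\geq1$.

\begin{lemma}\label{l:unique}
Let $D\ne0$, $C_2>0$, $q>1$, and $\eta,p\ge1$. The functional
\begin{equation}\label{j}
 j(u)=\int_0^T\big(Du_t-C_2|u_t|^\eta x_t^{1/p}\big)\dd t,\qquad x_t=\int_0^t|u_s|^q\dd s,
\end{equation}
has exactly one maximizer among $u\in L^1[0,T]$ with $x_t<\infty$ for $t<T$.
\end{lemma}

\begin{proof}
By symmetry, take $D>0$. For $\mu>0$ and $x\ge0$, let
\[
 \phi(x)=\sup_{z>0}z^{-q}\big(Dz-C_2x^{1/p}z^\eta-\mu\big)^+ .
\]
The function under the supremum vanishes for $z\le\mu/D$ and is at most $Dz^{1-q}$. Hence $\phi$ is continuous and nonincreasing, and it is positive exactly on an interval $[0,\bar x)$ with $0<\bar x<\infty$. By definition,
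\begin{equation}\label{cal}
 Dz-C_2x^{1/p}|z|^\eta\le\mu+\phi(x)|z|^q,\qquad z\in\R .
\end{equation}
For $x<\bar x$, the left side minus the right is strictly concave in $z$. So equality holds at exactly one point $z(x)>\mu/D$, which therefore depends continuously on $x$.

Let $T_\mu=\int_0^{\bar x}z(x)^{-q}\dd x\in(0,\infty)$. Rescaling $z$ by $\mu$ and $x$ by $\mu^{p(1-\eta)}$ gives $T_\mu=\mu^{-q-p(\eta-1)}T_1$. Choose $\mu$ with $T_\mu=T$. Integrating \eqref{cal} along $(x_t,u_t)$ yields
\[
 j(u)\le\mu T+\int_0^{x_T}\phi(x)\dd x\le\mu T+\int_0^{\bar x}\phi(x)\dd x .
\]
Equality forces $u_t=z(x_t)$ a.e.\ while $x_t<\bar x$, and hence $\int_0^{x_t}z(x)^{-q}\dd x=t$. Since $T_\mu=T$, this relation determines $x_t$ and $u_t$ on all of $[0,T)$. Conversely, the function $u$ that it defines has $x_T=\bar x$, lies in $L^q$, and gives equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
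For a path $u$, write $\lambda^N_t=\lambda(t,N^{\gamma-\beta}u_t)$, $\Lambda^N=\int_0^\cdot\lambda^N\dd s$, and $G=D\int_0^\cdot u\,\dd s$. Let $\pi^N$ be $N^{-\gamma}$ times the penalty of $N^\gamma u$, and set
\[
 j_N(u)=\int_0^Te^{-\Lambda_t^N}\big(Du_t-\lambda_t^N\pi^N_t\big)\dd t,\qquad \bar j(u)=\limsup_{N\to\infty}j_N(u).
\]
Then $N^{-\gamma}J_N(\E[V];N^\gamma\theta,v)=\E[X_T^{N^\gamma\theta}j_N(\theta)]$, which is just $j_N(\theta)$ for deterministic $\theta$.

The $O(1)$ terms in Assumption \ref{a:3} are bounded everywhere, since $\varpi_0$ is continuous and $W$ is Lipschitz. By Minkowski's inequality, uniformly in $t$ and $u$,
\begin{equation}\label{pen}
 \pi_t^N=s_Nr_t+cC_1G_t^++O(N^{-\gamma}),\qquad s_N=N^{\gamma(\alpha_*-1)},\quad r_t=bC_1\Big(\int_0^t|u|^{p\alpha}\dd s\Big)^{1/p}.
\end{equation}
The error also contributes only $O(N^{-\gamma})$ to $j_N$, because $\int_0^T\lambda^Ne^{-\Lambda^N}\dd t\le1$. The index enters through
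\[
 k_N:=s_NN^{(\gamma-\beta)\eta}=N^{(\eta+\alpha_*-1)(\gamma-\gamma_*)}.
\]

\smallskip\noindent\underline{Step 1: Reduction to paths.}
Let $J^\star=\tilde J_\gamma(\theta^\star)>0$. We claim that
\begin{equation}\label{fatou}
 J^\star\le\E\big[\bar j(\theta^\star)\big]<\infty .
\end{equation}
Put $\delta=N^{\gamma-1/2}$ and $L=\int_0^\cdot(\theta^\star/\sigma)\dd B$. The density $X^N=\mathcal E(\delta L)_T$ tends to $1$ a.s. We have $(X^N)^2=\mathcal E(4\delta L)_T^{1/2}e^{3\delta^2\langle L\rangle_T}$, so Cauchy--Schwarz and \eqref{adm} bound $X^N$ in $L^2$ for large $N$. Hence $\E[X^N\xi]\to\E[\xi]$ for the square-integrable variable $\xi=\int_0^T|D\theta^\star|\dd t$. Fatou's lemma, applied to $X^N(\xi-j_N(\theta^\star))\ge0$, gives \eqref{fatou}.

\smallskip\noindent\underline{Step 2: $\gamma\ge\gamma_*$.}
The sets $I_n=\{t:\lambda(t,z)\le n|z|^\eta\text{ for all }|z|\le1\}$ increase to $[0,T]$. For a path $u$, let $u^n=u\1_{I_n\cap\{|u|\le n\}}$. If $\gamma<\beta$, then along $u^n$, uniformly in $t$,
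\begin{equation}\label{trunc}
 \Lambda^N_t\to0,\qquad \lambda^N_t\pi^N_t=O(k_N).
\end{equation}
Now $\gamma<\gamma_*$ would give $\gamma<\beta$ and $k_N\to0$. Then $\tilde J_\gamma(u^n)=D\int_0^Tu^n\dd t$, which can be made arbitrarily large. This contradicts $J^\star<\infty$.

\smallskip\noindent\underline{Step 3: $\gamma\le\gamma_*$.}
Suppose $\gamma>\gamma_*$, so that $\gamma>0$. By \eqref{fatou}, $\theta^\star$ has a path $u$ with $\bar j(u)>0$ along which the finiteness conventions of Section \ref{S:2} hold.

Let $\alpha_*>1$. Where $u_t\ne0$ we have $s_N\lambda^N_t\to\infty$. Indeed, this quantity is asymptotic to $\kappa k_N|u_t|^\eta$ if $\gamma<\beta$, and is at least $s_N\lambda(t,u_t)$ if $\gamma\ge\beta$. Also $r_t>0$ for a.e.\ such $t$, so $\lambda^N_t\pi^N_t\to\infty$ there. Dominated convergence gives
\[
 j_N(u)\le\int_0^T(Du-\lambda^N\pi^N)^+\dd t\to0,
\]
a contradiction.

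Let $\alpha_*=1$, so that $\gamma>\beta$. Setting $u=0$ on $(T',T]$ lowers $\bar j(u)$ by at most $\int_{T'}^T|Du|\dd t$. We may thus assume that $u$ vanishes near $T$. Then $\pi=r+cC_1G^+$ is continuous and of finite variation on $[0,T]$. For $m\ge1$, \eqref{pen} and integration by parts give
\[
 j_N(mu)=m\Big[\int_0^Te^{-\Lambda_t}Du_t\dd t-\int_0^T\big(e^{-\Lambda_t}-e^{-\Lambda_T}\big)\dd\pi_t\Big]+O(N^{-\gamma}),
\]
where $\Lambda_t=\int_0^t\lambda(s,mN^{\gamma-\beta}u_s)\dd s$. By monotonicity of $\lambda$, this $\Lambda_t$ is finite and increases with $N$ to a limit in $[0,\infty]$ that does not depend on $m$. Hence $mu$ is a competitor with value $m\bar j(u)$. Letting $m\to\infty$ contradicts $J^\star<\infty$. This proves \eqref{index}.

\smallskip\noindent\underline{Step 4: Determinism.}
If $\beta=0$ or $\alpha_*=1$, then $\gamma=\beta$ and $\lambda^N$ does not depend on $N$. The sequence $j_N(u)$ is constant if $\beta=0$, and has a limit by \eqref{pen} if $\beta>0$. So almost every path $u$ of $\theta^\star$ is a competitor with value $\bar j(u)\le J^\star$. By \eqref{fatou}, equality holds almost surely, as asserted.

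If $\beta>0$ and $\alpha_*>1$, then $0<\gamma<\beta$ and $k_N=1$, so $\lambda^N_t\pi^N_t\to\kappa|u_t|^\eta r_t$. Let $j$ be \eqref{j} with $C_2=\kappa bC_1$ and $q=p\alpha$. Along a.e.\ path of $\theta^\star$, dominated convergence gives $\Lambda_T^N\downarrow0$, and then Fatou's lemma gives $\bar j(\theta^\star)\le j(\theta^\star)$.

For any $u$ as in Lemma \ref{l:unique}, \eqref{trunc} and bounded convergence give $j(u^n)=\tilde J_\gamma(u^n)\le J^\star$. Truncation lowers the cost term in \eqref{j} and the profit term converges, so $j(u)\le J^\star$. By \eqref{fatou}, $j(\theta^\star)=J^\star$ almost surely. Hence almost every path of $\theta^\star$ is the unique maximizer in Lemma \ref{l:unique}.
\end{proof}

\section{Proofs in Section \ref{S:4}}\label{C}

\begin{proof}[Proof of Proposition \ref{ex:1}]
In both cases $f\le0$ for every strategy, and $f=0$ for $\theta\equiv0$. So the pair is an equilibrium, with $Y=Z=0$. In case (i), $\Pi=2$ and the other adjoint processes vanish, so $\Phi^\pm=v\mp2$. In case (ii), $D=\Pi=0$ and $\hat Y_t=1-e^{t-1}$, so $\Phi_t^\pm=\mp(1-e^{t-1})$.
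\end{proof}

\begin{proof}[Proof of Proposition \ref{ex:2}]
We use the notation of Appendix \ref{B}, with $\gamma=\beta$. Here $|D|=1$, $\Lambda=\int_0^\cdot|u|\dd s$, and $\pi^N\ge G$, with equality if $Du\ge0$. For $U(y)=e^{y-1}-y\ge0$,
\[
 e^{-\Lambda}(Du-|u|G)+\frac{\dd}{\dd t}\big(e^{-\Lambda}U(G)\big)=e^{G-1-\Lambda}(Du-|u|)\le0 .
\]
Thus $j_N(u)\le U(0)=1/e$, with equality if $Du\ge0$ and $\int_0^1|u|\dd t=1$. Let the insider trade at rate $3D$ on $(1/3,2/3]$ if $B_{1/3}>0$, and on $(2/3,1]$ otherwise. This bounded random strategy attains $1/e$ on every path, so it is optimal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ex:3}]
Let $u$ be a nonzero path and $t_0=\inf\{t:\int_0^t|u|\dd s>0\}$. Then $\Lambda^N_t\to\infty$ for $t>t_0$. So the profit term of $j_N$ tends to zero, and the measure $\lambda^Ne^{-\Lambda^N}\dd t$ concentrates at $t_0$. Since $\pi^N_t=\int_0^t(N^\beta u)^2\dd s\ge\Lambda_t^N$, we get $\bar j(u)\le-\int_0^\infty xe^{-x}\dd x=-1$.

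If $t_0>0$, then for each $\e>0$ we have $\lambda(t,z)\le\e z^2+C_\e$ for $t\ge t_0$. Hence $\e\pi_t^N\ge\Lambda_t^N-C_\e(t-t_0)$ for such $t$, and $\bar j(u)\le-1/\e$. Thus $\bar j(u)=-\infty$.

By Blumenthal's zero--one law, a strategy has $t_0=0$ with probability zero or one. The Fatou argument for \eqref{fatou} applies to any competitor, so every nonzero competitor has value at most $-1$.

For $u\equiv1$, we have $\pi^N_t/\Lambda^N_t\to1$ uniformly on $(0,N^{-\beta}]$, and $\Lambda^N_{N^{-\beta}}\sim N^\beta$. Later times contribute at most $N^{2\beta}e^{-\Lambda^N_{N^{-\beta}}}\to0$ to the expected penalty. So $\tilde J_\gamma(1)=-1$.
\end{proof}

\end{appendices}

\end{document}
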